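\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of Convergence for Langevin Compressed Sensing\\ with Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal in the range of a generative network can be estimated from linear measurements by running Langevin dynamics in the latent space. Nguyen, Jagatap and Hegde showed that, in latent dimension $d$ and at inverse temperature $\beta$, this brings the expected loss down to $\epsilon+O(\frac d\beta\log\frac\beta d)$. Their proof compares the algorithm with a Metropolis chain and imports a conductance analysis. We give a short, self-contained proof for the same algorithm, with the same rates. Instead of proving that the iterates mix, we show that their law $\mu_k$ eventually satisfies $\mu_k(S)\le5\sqrt{\pi(S)}$ for every set $S$, where $\pi$ is the Gibbs measure. This follows from a two-step recursion for a single number. The argument also removes the additive $\epsilon$, gives an exponential tail bound, and needs fewer assumptions on the generator.
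\end{abstract}

\section{Introduction}

Compressed sensing asks for a signal $x^*\in\R^n$ given $m<n$ linear measurements $y=Ax^*$. Some prior knowledge of $x^*$ is necessary. With a generative prior \citep{bora}, one knows that $x^*=G(z^*)$ for a given network $G$ and an unknown latent vector $z^*\in\R^d$, and one minimizes $\|y-AG(z)\|^2$ over $z$.

This loss is not convex, so gradient descent may stop at a poor local minimum. \citet{njh} proposed adding Gaussian noise to each gradient step, and called the resulting Langevin algorithm CS-SGLD. Their main theorem says that its last iterate has small expected loss after a number of steps governed by the Cheeger constant of the Gibbs measure $\pi$.

The difficulty is that $\pi$ is not stationary for the algorithm. The original proof makes the chain lazy, builds a Metropolis--Hastings copy of it, bounds the conductance of the copy, and transfers the resulting mixing bound back. The hardest steps are quoted: the transfer theorem and two kernel estimates from \citet{zou}, and a conductance lemma from \citet{leevempala}.

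We work with the algorithm itself and prove less than mixing. For the loss to be small, it is enough that events which are very rare under $\pi$ are also rare for the iterates. Our contributions are the following.
\begin{enumerate}
\item We prove the main theorem of \citet{njh} without a lazy chain, a Metropolis chain or a mixing theorem. The only results we quote in the proof are Pinsker's inequality and Lebesgue's theorem on monotone functions.
\item We obtain a stronger conclusion. The additive error $\epsilon$ disappears, and the loss has an exponential tail.
\item We show that the loss bound needs neither the strong smoothness of $G$ nor any assumption on $A$.
\end{enumerate}

\section{Prior work}

\citet{bora} showed that, with enough Gaussian measurements, every near-minimizer of the loss gives a good estimate of $x^*$. Algorithms for finding one have been analyzed for generators with random weights \citep{hand,daras} and for smooth, nearly isometric generators \citep{latorre,njh}. We know of no proof of the theorem of \citet{njh} other than the original one, which adapts \citet{zhang} and \citet{zou}.

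\citet{raginsky} gave finite-time guarantees for non-convex optimization by Langevin dynamics, by way of sampling. Later work shortens or avoids that route. \citet{chen} bound hitting times with Lyapunov potentials, and remark that a constant sampling error already suffices for optimization. \citet{naldi} convert a known relative entropy bound, valid under a log-Sobolev inequality, directly into a bound on the loss. Both papers treat the unconstrained chain. CS-SGLD has a rejection step that cannot be neglected: for fixed $d$ it discards a constant fraction of the proposals however small the step size is, and $z^*$ may lie on the boundary of the domain.

Our proof uses several known ideas. Propagating a square-root bound by concavity is the method of \citet{ls}, and also underlies evolving sets \citep{morris}; \citet{montenegro} treats non-lazy chains in this way. For indicator functions and a stationary $\pi$, our quantity $J$ is the Dirichlet form of $P^*P$, as in \citet{mihail} and \citet{fill}. The calculation in Lemma~\ref{lem:rev} is the one that bounds the Metropolis acceptance ratio in \citet{zhang}, \citet{zou} and \citet{njh}. Lemmas~\ref{lem:overlap} and~\ref{lem:spread} adapt the usual pairing of kernel overlap with isoperimetry \citep{ls,leevempala}.

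The step we have not seen elsewhere is Lemma~\ref{lem:contract}. Over two iterations, the same quantity $J$ controls both the gain from concavity and the error caused by the non-stationarity of $\pi$. This is what makes the auxiliary chains unnecessary.

\section{Recovery by Langevin dynamics}

We write $\wedge$ and $\vee$ for minimum and maximum, $\cB(z,r)$ for a closed Euclidean ball, and $\mu[g]$ for $\int g\,\dd\mu$. Matrices carry the operator norm. All sets and functions are Borel.

\subsection{Preliminaries}

Let $\cD=\cB(0,R)\subset\R^d$, $G:\cD\to\R^n$ and $z^*\in\cD$. Given $A\in\R^{m\times n}$ and $y=AG(z^*)$, the loss and the Gibbs measure at inverse temperature $\beta>0$ are
\[
F(z)=\|y-AG(z)\|^2,\qquad \pi(\dd z)\propto e^{-\beta F(z)}\mathbf 1(z\in\cD)\,\dd z .
\]
As in \citet{njh}, the generator satisfies the following for all $z,z'\in\cD$.
\begin{enumerate}
\item[\textbf{(A.1)}] $\|G(z)\|\le B$.
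\item[\textbf{(A.2)}] $\iota_G\|z-z'\|\le\|G(z)-G(z')\|\le\kappa_G\|z-z'\|$.
\item[\textbf{(A.3)}] $\|\nabla G(z)-\nabla G(z')\|\le M\|z-z'\|$.
\end{enumerate}
These assumptions serve only to make $\nabla F$ Lipschitz (Appendix~\ref{app:F}). Let $L>0$ be a Lipschitz constant of $\nabla F$. Since $F$ and $\nabla F$ vanish at $z^*$, every $z\in\cD$ satisfies
\begin{equation}\label{eq:F}
0\le F(z)\le\tfrac L2\|z-z^*\|^2\le2LR^2,\qquad \|\nabla F(z)\|\le L\|z-z^*\|\le2LR .
\end{equation}
Algorithm~\ref{alg} is CS-SGLD with the initialization and rejection radius of \citet{njh}. We denote the law of $z_k$ by $\mu_k$.

\begin{algorithm}[ht]
\caption{CS-SGLD}\label{alg}
\begin{algorithmic}
\STATE Set $\sigma=\sqrt{2\eta/\beta}$ and $r=\sqrt{10\eta d/\beta}=\sigma\sqrt{5d}$, where $\eta$ is the step size.
\STATE Sample $z_0$ from $\cN(0,\frac1{2L\beta}I)$ conditioned on $\cD$.
\FOR{$k=0,1,\dots$}
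\STATE Propose $v=z_k-\eta\nabla F(z_k)+\sigma\xi_k$ with a fresh $\xi_k\sim\cN(0,I)$.
\STATE Set $z_{k+1}=v$ if $v\in\cD\cap\cB(z_k,r)$, and $z_{k+1}=z_k$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}[Cheeger constant]\label{def:cheeger}
For $S\subseteq\cD$, let $S_h$ be the set of points of $\cD$ within distance $h$ of some point of $S$. The measure $\pi$ has Cheeger constant $\rho>0$ if, for every $S$,
\[
\liminf_{h\to0^+}\frac{\pi(S_h)-\pi(S)}h\ge\rho\,\bigl(\pi(S)\wedge(1-\pi(S))\bigr).
\]
\end{definition}

\subsection{Main results}

We state the guarantee with explicit constants, which we have not optimized. Put
\[
b=1\vee\frac{\beta LR^2}d,\qquad H=4d+\frac d2\log b,\qquad \lambda=\exp\bigl(H+\beta L\|z^*\|^2\bigr).
\]
We will see that $\lambda$ is a warm-start parameter, that is, $\mu_0\le\lambda\pi$.

\begin{theorem}[Convergence of CS-SGLD]\label{thm:main}
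Let $G$ satisfy \textbf{(A.1)}--\textbf{(A.3)}, let $A$ be any matrix, and let $\pi$ have Cheeger constant $\rho$. Suppose that
\begin{equation}\label{eq:params}
0<\eta\le\frac{10^{-10}}{\beta L^2}\Bigl(\frac\rho d\wedge\frac1R\Bigr)^2
\qquad\text{and}\qquad
k\ge\frac{10^6\beta\log\lambda}{\rho^2\eta}.
\end{equation}
Then $\PP\bigl(\beta F(z_k)>H+t\bigr)\le5e^{-t/2}$ for all $t\ge0$, and
\[
\E[F(z_k)]\le\frac{H+10}\beta .
\]
\end{theorem}

\begin{corollary}[Theorem 1 of \citealp{njh}]\label{cor:njh}
In the same setting, let $\beta\ge2d$ and $\epsilon>0$.\footnote{The bound as printed needs $\log(\beta/d)$ to be positive and bounded away from zero. Theorem~\ref{thm:main} covers every $\beta>0$.} Then
\[
\E[F(z_k)]\le\epsilon+O\Bigl(\frac d\beta\log\frac\beta d\Bigr)
\qquad\text{with}\qquad
\eta=O\Bigl(\frac{\rho^2\epsilon^2}{d^2\beta}\Bigr),\quad
k=O\Bigl(\frac{d^3\beta^2}{\rho^4\epsilon^2}\Bigr).
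\]
The constants in the loss and in $\eta$ depend only on $L$ and $R$. The constant in $k$ is displayed in \eqref{eq:choice}.
\end{corollary}

\begin{proof}
Let $\epsilon_0=\epsilon/(2LR^2)$. If $\epsilon_0>1$ or $b=1$, then \eqref{eq:F} gives the claim for all $\eta$ and $k$. Otherwise apply Theorem~\ref{thm:main} with
\begin{equation}\label{eq:choice}
\eta=\frac{10^{-10}}{\beta L^2}\Bigl(\frac{\rho\epsilon_0}d\wedge\frac1R\Bigr)^2,\qquad
k=\Bigl\lceil10^{16}L^2\cdot\frac{d^3\beta^2}{\rho^4\epsilon_0^2}\cdot\frac{\log\lambda}d\cdot\Bigl(1\vee\frac{\rho R\epsilon_0}d\Bigr)^2\Bigr\rceil .
\end{equation}
Here $(\log\lambda)/d\le5b$, and the last factor is at most $1\vee16b\epsilon_0^2$ by Lemma~\ref{lem:rho}.
\end{proof}

Three comments explain how these statements relate to the original one.

First, the last two factors in \eqref{eq:choice} can depend on $\beta/d$, and the original $\widetilde O$ notation absorbs both. Theorem~2 of \citet{njh} has $k$ proportional to $\log\lambda$, and their Lemma~4.4 writes $\lambda=e^{O(d)}$ for an expression containing $e^{\beta L\|z^*\|^2}$. The other factor comes from our cap $\eta=O(1/(\beta L^2R^2))$, and equals $1$ whenever $\epsilon_0\le1/(4\sqrt b)$. Their Appendix~C imposes the corresponding cap $\eta\le1/(25\beta D^2)$, where $D$ bounds $\|\nabla F\|$; their Lemma~4.3 states it with $d$ in the numerator.

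Some such dependence is unavoidable. Take $d=n=R=1$, $G(z)=z$ and $z^*=\frac12$, fix $A\ne0$ and $\epsilon<F(0)$, and let $\beta\to\infty$. Then $\pi$ is a truncated Gaussian whose Cheeger constant has order $\sqrt\beta$. If only logarithms of $\beta$ were hidden, $\eta$ and $k$ would be at most polylogarithmic in $\beta$. The distance travelled, at most $kr$, would tend to zero, and $\E[F(z_k)]$ would tend to $F(0)$.

Second, Theorem~\ref{thm:main} does not involve $\epsilon$, so there is no need to shrink the step as $\epsilon\to0$. We do not prove convergence in total variation, which the original proof uses as an intermediate step.

Third, the original statement also assumes that $G$ is strongly smooth and that $A$ has enough (sub)Gaussian rows. We use neither assumption. The second one matters when passing from the loss to the signal. If $A$ satisfies the restricted eigenvalue condition $\|A(G(z)-x^*)\|\ge\tau\|G(z)-x^*\|-o$ of \citet{bora} on $\cD$, then Jensen's inequality gives $\E\|G(z_k)-x^*\|\le\bigl(\sqrt{(H+10)/\beta}+o\bigr)/\tau$.

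\section{Proof of the main result}

The proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item One iteration is almost reversible with respect to $\pi$, and iterations from nearby points overlap.
\item Consequently, the best constant $W_k$ in the inequality $\mu_k[g]^2\le W_k\,\pi[g]$ for $0\le g\le1$ decreases geometrically until it is at most $25$.
\item A volume estimate bounds $W_0$ and shows that large losses are very rare under $\pi$.
\end{enumerate}

If $\beta LR^2<d$, then $\beta F\le2d<H$ everywhere and there is nothing to prove. So assume that $db=\beta LR^2\ge d$. With $c=2\cdot10^{-5}$, condition \eqref{eq:params} gives $\beta LR\sigma\le c$ and $\beta Ld\sigma\le c\rho$. Also $\rho\le4\beta LR$ by Lemma~\ref{lem:rho}. Together with \eqref{eq:F}, these bounds give
\begin{equation}\label{eq:small}
\eta\|\nabla F\|\le c\sigma,\qquad \frac{d\sigma}R\le c,\qquad \rho\sigma\le1,\qquad \delta:=\beta Lr^2\le10^{-4}\rho\sigma .
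\end{equation}
A \emph{test function} is a map $g:\cD\to[0,1]$. We write $Pg(u)=\E[g(z_{k+1})\mid z_k=u]$. Then $Pg$ is again a test function, and $\mu_{k+1}[g]=\mu_k[Pg]$.

\subsection{One iteration of CS-SGLD}

Let $X\sim\pi$, and let $Y$ be the result of one iteration started at $X$.

\begin{lemma}[Approximate reversibility]\label{lem:rev}
For every $\psi:\cD^2\to[0,\infty)$,
\[
e^{-\delta}\,\E[\psi(Y,X)]\le\E[\psi(X,Y)]\le e^{\delta}\,\E[\psi(Y,X)].
\]
In particular, $e^{-\delta}\pi[g]\le\pi[Pg]\le e^\delta\pi[g]$ for every test function $g$.
\end{lemma}

\begin{proof}
Swapping $X$ and $Y$ does not change the part of their law on the diagonal. The rest lives on the symmetric set $\{(u,v)\in\cD^2:\|u-v\|\le r\}$, where it has density
\[
q(u,v)\propto\exp\Bigl(-\beta F(u)-\frac\beta{4\eta}\|v-u+\eta\nabla F(u)\|^2\Bigr).
\]
Expanding the squares gives
\[
\log\frac{q(u,v)}{q(v,u)}
=\beta\Bigl(F(v)-F(u)-\tfrac12\langle v-u,\nabla F(u)+\nabla F(v)\rangle\Bigr)
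+\frac{\beta\eta}4\bigl(\|\nabla F(v)\|^2-\|\nabla F(u)\|^2\bigr).
\]
The first term is at most $\beta Lr^2/2$ in absolute value, by averaging the Taylor bounds at $u$ and $v$. The second is at most $\frac\beta4\cdot Lr\cdot2c\sigma\le\beta Lr^2/2$ in absolute value, by \eqref{eq:small}.
\end{proof}

For the next lemma we use Pinsker's inequality in the following form: the means of a $[0,1]$-valued function under $\cN(w,\sigma^2I)$ and $\cN(w',\sigma^2I)$ differ by at most $\|w-w'\|/(2\sigma)$.

\begin{lemma}[Overlap]\label{lem:overlap}
If $u,v\in\cD$ and $\|u-v\|\le\sigma/10$, then $Pg(u)-Pg(v)\le3/4$ for every test function $g$.
\end{lemma}

\begin{proof}
Move $u$ slightly inward, to $u'=(1-4d\sigma^2/R^2)u$. By \eqref{eq:small}, $\|u-u'\|\le4c\sigma$ and $\|u'\|^2\le R^2-4d\sigma^2$. Hence $\cD$ contains the set
\[
K=\{u'+w:\ \|w\|^2\le4d\sigma^2,\ \langle w,u'\rangle\le0\}.
\]
For $\nu=\cN(u',\sigma^2I)$, symmetry and Markov's inequality give $\nu(K)\ge\frac12\cdot\frac34=\frac38$.

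Let $z$ be $u$ or $v$. Both $z$ and the proposal mean $z-\eta\nabla F(z)$ lie within $\sigma/10+5c\sigma\le\sigma/8$ of $u'$. Since $2\sqrt d+\frac18\le\sqrt{5d}$, every proposal from $z$ that lands in $K$ is accepted. Pinsker's inequality now gives
\[
Pg(v)\ge\int_Kg\,\dd\nu-\frac1{16},\qquad 1-Pg(u)\ge\int_K(1-g)\,\dd\nu-\frac1{16}.
\]
The right-hand sides add up to at least $\frac38-\frac18=\frac14$.
\end{proof}

\subsection{Domination of $\mu_k$ by the Gibbs measure $\pi$}

By Lemma~\ref{lem:overlap}, $Pg$ cannot drop from near $1$ to near $0$ over a short distance. Isoperimetry then forces it to take intermediate values on a sizeable set. Put $\phi=\rho\sigma/120$, and note that $\phi\ge64\delta$ by \eqref{eq:small}.

\begin{lemma}\label{lem:spread}
Let $g$ be a test function with $\pi[g]\le1/25$. Put $p=Pg$ and $J=\pi[p(1-p)]$. Then $J\ge\phi\,\pi[g]$.
\end{lemma}

\begin{proof}
Let $U=\{p>7/8\}$, $U^t=\{z\in\cD:\operatorname{dist}(z,U)<t\}$ and $V=U^{\sigma/10}$. Lemma~\ref{lem:overlap} gives $p>1/8$ on $V$, so $\pi(V)\le8\pi[p]\le8e^\delta/25<1/2$.

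The function $t\mapsto\pi(U^t)$ is nondecreasing. By Lebesgue's theorem it is differentiable almost everywhere, and its increments are at least the integral of its derivative. Since $(U^t)_h\subseteq U^{t+h}$, Definition~\ref{def:cheeger} bounds this derivative below by $\rho\,\pi(U^t)\ge\rho\,\pi(U)$ for $0<t<\sigma/10$. Therefore
\[
\frac{\rho\sigma}{10}\,\pi(U)\le\pi(V\setminus U)\le10J,
\]
where the last step uses $p(1-p)\ge7/64$ on $V\setminus U$. Outside $U$ we have $p\le8p(1-p)$. Since $\rho\sigma\le1$, it follows that
\[
e^{-\delta}\pi[g]\le\pi[p]\le\pi(U)+8J\le\frac{108J}{\rho\sigma}.
\]
Finally, $108e^\delta\le120$.
\end{proof}

Let $W_k$ be the least constant such that
\begin{equation}\label{eq:W}
\mu_k[g]^2\le W_k\,\pi[g]\qquad\text{for all test functions }g .
\end{equation}

\begin{lemma}[Two-step recursion]\label{lem:contract}
If $W_k<\infty$, then $W_{k+2}\le25\vee(1-\phi^2/16)W_k$.
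\end{lemma}

\begin{proof}
Fix a test function $g$, and put $s=\pi[g]$, $p=Pg$ and $J=\pi[p(1-p)]$. If $s\ge1/25$, then $\mu_{k+2}[g]^2\le1\le25s$. If $s=0$, then $\pi[Pp]=0$ by Lemma~\ref{lem:rev}, so $\mu_{k+2}[g]=\mu_k[Pp]=0$. Now assume $0<s<1/25$.

We first measure how far $\pi$ is from being stationary over two steps:
\begin{equation}\label{eq:defect}
\pi[Pp]-s=\E\bigl[(1-g(X))\,p(Y)\bigr]-\E\bigl[g(X)\,(1-p(Y))\bigr]\le(e^\delta-e^{-\delta})J .
\end{equation}
The inequality is Lemma~\ref{lem:rev}. Indeed $\E[g(Y)\mid X]=p(X)$, so each of the two expectations becomes exactly $J$ when $X$ and $Y$ are swapped.

Next, write $p$ as the average of the two test functions $p_\pm=p\pm p(1-p)$, that is, $p_+=2p-p^2$ and $p_-=p^2$. By \eqref{eq:defect} and Lemma~\ref{lem:rev} applied to $p(1-p)$,
\[
0\le\pi[Pp_\pm]\le s+(e^\delta-e^{-\delta})J\pm e^{\pm\delta}J\le a\pm J,\qquad\text{where } a=s+4\delta J .
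\]
Also $a\le2s$, because $J\le\pi[p]\le e^\delta s$. Since $\mu_{k+2}[g]=\frac12\bigl(\mu_k[Pp_+]+\mu_k[Pp_-]\bigr)$, applying \eqref{eq:W} to $Pp_\pm$ gives
\[
\mu_{k+2}[g]^2\le W_k\Bigl(\frac{\sqrt{a+J}+\sqrt{a-J}}2\Bigr)^2
\le W_k\Bigl(a-\frac{J^2}{4a}\Bigr)
\le W_k\Bigl(s+4\delta J-\frac{J^2}{8s}\Bigr).
\]
By Lemma~\ref{lem:spread}, $J\ge\phi s\ge64\delta s$. Hence the last bracket is at most $s-J^2/(16s)\le(1-\phi^2/16)s$.
\end{proof}

\subsection{Warm start and the tail of $\pi$}

\begin{lemma}\label{lem:warm}
We have $\mu_0\le\lambda\pi$, and $\pi(\beta F>H+t)\le e^{-t}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $\ell=R/\sqrt b\le R$, so that $\beta L\ell^2=d$. Every $w\in\cD$ lies in some ball of radius $\ell$ contained in $\cD$. On that ball $\|z-w\|\le2\ell$, so
\[
\int_{\cD}e^{-\beta L\|z-w\|^2}\dd z\ge e^{-4d}b^{-d/2}\vol(\cD)=e^{-H}\vol(\cD).
\]
Take $w=0$ and $w=z^*$, and use \eqref{eq:F}. It follows that the normalizing constants $\Gamma=\int_{\cD}e^{-\beta L\|z\|^2}\dd z$ and $Z=\int_{\cD}e^{-\beta F(z)}\dd z$ both lie between $e^{-H}\vol(\cD)$ and $\vol(\cD)$. Since $F(z)\le L\|z\|^2+L\|z^*\|^2$, we get
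\[
\frac{\dd\mu_0}{\dd\pi}(z)=\frac Z\Gamma\,e^{\beta F(z)-\beta L\|z\|^2}\le\lambda,
\qquad
\pi(\beta F>H+t)\le\frac{e^{-H-t}\vol(\cD)}Z\le e^{-t}.\qedhere
\]
\end{proof}

\subsection{Finishing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:warm} and~\ref{lem:rev} give $\mu_0\le\lambda\pi$ and $\mu_1\le e^\delta\lambda\pi$. As $\mu_k[g]^2\le\mu_k[g]$ for test functions, both $W_0$ and $W_1$ are at most $e^\delta\lambda$. By \eqref{eq:params},
\[
\Bigl\lfloor\frac k2\Bigr\rfloor\frac{\phi^2}{16}\ge\frac{k\rho^2\eta}{230400\,\beta}-1\ge\log\lambda-1 .
\]
Applying Lemma~\ref{lem:contract} $\lfloor k/2\rfloor$ times yields $W_k\le25\vee e^{1+\delta}=25$. In particular, $\mu_k(S)\le5\sqrt{\pi(S)}$ for every $S\subseteq\cD$. For $S=\{\beta F>H+t\}$, Lemma~\ref{lem:warm} turns this into the tail bound. Integrating it gives
\[
\beta\,\E[F(z_k)]\le H+\int_0^\infty5e^{-t/2}\,\dd t=H+10.\qedhere
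\]
\end{proof}

\appendix

\section{Smoothness of $F(z)$}\label{app:F}

The gradient $\nabla F(z)=2\nabla G(z)^\top A^\top A\,(G(z)-G(z^*))$ vanishes at $z^*$. The factor $\nabla G(z)$ is $M$-Lipschitz and bounded by $\kappa_G$. The factor $G(z)-G(z^*)$ is $\kappa_G$-Lipschitz and bounded by $2B$. Hence one may take $L=2\|A\|^2(2MB+\kappa_G^2)$.

\section{An upper bound on the Cheeger constant}

\begin{lemma}\label{lem:rho}
If $\beta LR^2\ge d$, then $\rho\le4d\sqrt b/R\le4\beta LR$.
\end{lemma}

\begin{proof}
Let $\ell=R/\sqrt b$, so that $\beta L\ell^2=d$, and take a ball of radius $\ell$ in $\cD$ that contains $z^*$. It contains two balls of radius $\ell/2$ with disjoint interiors. One of them, say $S$, has $0<\pi(S)\le1/2$.

Shrinking by the factor $1+2h/\ell$ about the centre of $S$ maps the convex set $S_h$ into $S$ and moves each point by at most $h$. By \eqref{eq:F}, $\|\nabla F\|\le L(2\ell+h)$ on $S_h$. A change of variables therefore gives
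\[
\pi(S_h)\le(1+2h/\ell)^d\,e^{\beta L(2\ell+h)h}\,\pi(S).
\]
Letting $h\to0$ in Definition~\ref{def:cheeger}, we obtain $\rho\le2d/\ell+2\beta L\ell=4d/\ell=4\beta L\ell$, and $\ell\le R$.
\end{proof}

\end{document}
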